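\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\dez}{\operatorname{dez}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\title{Convergence of Model Predictive Sparse Optimal Control\\ for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study whether, and how fast, a controllable linear system of order $n$ converges to the origin when the sparse optimal (or $L^0$-optimal) control, with a magnitude bound and zero terminal state, is applied over a receding horizon. The sampling intervals are bounded away from zero and do not exceed the horizon. If the state matrix is nonsingular, we prove asymptotic stability on the whole reachable set, with rate $t^{-1/n}$, for every horizon and any number of inputs. Near the origin, a small disturbance $d$ then causes an asymptotic error $O(\|d\|_\infty^{1/(n+1)})$. Both exponents have the correct order in $n$. In particular, the worst-case decay over initial states need not be exponential, and no polynomial rate is common to all single-input systems. For a single input, a singular state matrix and periodic sampling, we find the exact horizon up to which convergence holds for every choice of optimal controls. It is finite precisely when zero is a simple eigenvalue and the only real one.
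\end{abstract}

\section{Introduction}
This article concerns the feedback version of \emph{sparse optimal control}, or \emph{maximum hands-off control}~\cite{NQN}. Among the bounded inputs that bring a given state to the origin in a fixed time, a sparse optimal control runs the actuators for the shortest total time. It is an open-loop plan. The natural way to close the loop is model predictive control (MPC): apply the beginning of the plan, measure the state, and plan again.

Ikeda and Nagahara~\cite{IN1} proved that the value function of this problem is continuous for controllable single-input systems with a nonsingular state matrix $A$. They pointed to the stability of MPC as the use of their theorem and left it for future work. Strict convexity was added in~\cite{IN2}, and continuity was extended to singular $A$ in~\cite{IN3}. The result closest to ours is that of Ikeda, Nagahara and Ono~\cite[Theorem~7]{INO}: the single-input MPC loop is stable in the sense of Lyapunov. This does not say that the state tends to the origin, and to our knowledge that question has remained open. Other sparse feedback schemes include the self-triggered control of~\cite{NQN} and the discrete-time controls of~\cite{NOQ,OIN}.

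The difficulty is that the cost does not contain the state. The usual argument shows that the value function decreases by the time for which the actuators are on, and a sparse controller tries to make this time zero. Every plan reaches the origin, but the controller might keep replacing its plan by a later one and never act. For a quadratic input cost without a magnitude bound, the loop is linear and its stability is classical~\cite{Kle,KP}. The standard stability theory of economic MPC uses strict dissipativity~\cite{AAR}. That property fails here whenever $A$ has an eigenvalue on the imaginary axis, because some nonzero periodic motion then costs nothing. For state-independent costs, \cite{AWW} obtains convergence to a set of steady states, and stability through a modified cost.

We analyze the unmodified controller for controllable systems of order $n$, with sampling intervals bounded away from zero as in~\cite{INO}.
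\begin{itemize}
\item If $A$ is nonsingular, the loop is asymptotically stable on the whole reachable set, with rate $t^{-1/n}$. It is also locally input-to-state stable, with a gain of exponent $1/(n+1)$ and a long-run on-time ratio at most proportional to the disturbance. If $A$ has no eigenvalue on the imaginary axis, the undisturbed loop is exponentially stable (Theorem~\ref{th:main}).
\item The order $1/n$ cannot be improved. For infinitely many $n$, the exponent of the worst-case decay is at most $3/(n-3)$ for some two-input system, and that of the gain is at most $2/n$ for some single-input system. Arbitrarily small decay exponents occur under the exact assumptions of~\cite{IN1} (Theorem~\ref{th:slow}).
\item For one input, singular $A$ and periodic sampling, there is an exact threshold for the horizon, possibly infinite. Up to it, every choice of optimal controls gives convergence. Beyond it, some choice leaves the actuator off forever (Theorem~\ref{th:sing}). Thus a longer horizon can destroy convergence.
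\end{itemize}

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} defines the controller. Section~\ref{sec:sol} proves a growth inequality, which says that a plan can change substantially only if the value decreases. Section~\ref{sec:stab} derives the stability theorems. Section~\ref{sec:ex} constructs the slowly converging examples, and Section~\ref{sec:con} concludes.

\section{Mathematical Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm, $\mu$ for the Lebesgue measure and $D$ for $d/dt$. For measurable $u:[0,T]\to\mathbb R^m$, put
\[
\|u\|_0\triangleq\sum_i\mu\{t:u_i(t)\ne0\},\qquad
\|u\|_1\triangleq\sum_i\int_0^T|u_i|\,dt,\qquad
\|u\|_\infty\triangleq\max_i\operatorname*{ess\,sup}_t|u_i(t)|.
\]
Controls that agree almost everywhere are identified. The \emph{dead-zone function} $\dez(s)$ denotes any minimizer of $|v|-sv$ over $v\in[-1,1]$. It equals $0$ if $|s|<1$ and $\operatorname{sgn}s$ if $|s|>1$, and it is any number between $0$ and $s$ if $|s|=1$. It acts on vectors componentwise. The letters $c,C$ denote positive constants that may change from line to line.

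We use four standard facts.
\begin{itemize}
\item[(F1)] \emph{Lyapunov's convexity theorem}~\cite{HL}. Let $f$ be an integrable vector function on a measurable set $\Omega\subset\mathbb R$, and let $0\le v\le1$ be measurable. Then $\int_\Omega fv=\int_Ef$ for some measurable $E\subset\Omega$.
\item[(F2)] \emph{Sublevel estimate}~\cite{CCW}. If $g$ is smooth and $|g^{(j)}|\ge\gamma>0$ on an interval, with $j\ge1$, then the part of the interval where $|g|\le\eta$ has measure at most $C_j(\eta/\gamma)^{1/j}$.
\item[(F3)] A convex function has a subgradient at each interior point of its domain, and its subgradients are bounded on compact subsets of the interior~\cite{Roc}.
\item[(F4)] \emph{Interpolation remainder.} If a smooth function $g$ on an interval vanishes at $s_1,\dots,s_r$, counted with multiplicity, then for each $t$ there is a point $s$ of the interval with $g(t)=g^{(r)}(s)\prod_i(t-s_i)/r!$.
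\end{itemize}

\section{Model Predictive Sparse Optimal Control Problem}\label{sec:prob}
Throughout, $(A,B)$ is a controllable pair with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The plant is
\begin{equation}
\dot x(t)=Ax(t)+Bu(t)+d(t),\tag{S}
\end{equation}
where $d$ is a measurable disturbance, unknown to the controller. Fix a horizon $T>0$ and define
\[
\Gamma u\triangleq-\int_0^Te^{-At}Bu(t)\,dt,\qquad
U(\xi)\triangleq\{u:\|u\|_\infty\le1,\ \Gamma u=\xi\}.
\]
The \emph{admissible controls} $u\in U(\xi)$ steer $\xi$ to the origin at time $T$ when $d=0$. The \emph{reachable set} $R\triangleq\{\xi:U(\xi)\neq\emptyset\}$ is compact and convex, and $0\in\operatorname{int}R$. For $\xi\in R$, the sparse optimal control problem and its relaxation are
\[
P_0:\ \text{minimize }\|u\|_0\text{ over }U(\xi),\qquad\qquad
P_1:\ \text{minimize }\|u\|_1\text{ over }U(\xi).
\]

Fix $\delta\in(0,T]$ and sampling instants with $t_0=0$ and $\delta\le t_{k+1}-t_k\le T$. At time $t_k$ the controller measures $x_k\triangleq x(t_k)$, takes a solution $u_k$ of $P_0$ for $\xi=x_k$, and applies
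\begin{equation}\label{eq:mpc}
u(t)=u_k(t-t_k),\qquad t_k\le t<t_{k+1}.
\end{equation}
We call $u_k$ the $k$th \emph{plan}. The loop is \emph{well defined} if $x_k\in R$ for all $k$. Its \emph{on-time} up to $t$ is
\[
L(t)\triangleq\sum_i\mu\{s\in[0,t]:u_i(s)\ne0\}.
\]
Together with controllability, the following is the assumption of~\cite{IN1}, except that we allow any $m$.
\begin{assumption}\label{as}
The matrix $A$ is nonsingular.
\end{assumption}

\section{Solutions of the Finite-Horizon Problem}\label{sec:sol}
\subsection{Value Function and Switching Functions}
For $p\in\mathbb R^n$, define the \emph{switching function} $\varphi_p(t)\triangleq-B^{\mathrm T}e^{-A^{\mathrm T}t}p$, so that $p^{\mathrm T}\Gamma u=\int_0^T\varphi_p^{\mathrm T}u\,dt$. By controllability, the space $\cF\triangleq\{\varphi_p:p\in\mathbb R^n\}$ has dimension $n$. Let $\chi$ be the characteristic polynomial of $A$. Each component $f$ of a switching function satisfies $\chi(-D)f=0$. For $m=1$, $\cF$ is the whole solution space of this equation.

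The next two lemmas collect known facts (compare~\cite{IN2,IN3}) in the form that we need.

\begin{lemma}\label{le:basic}
For $\xi\in R$, the problems $P_0$ and $P_1$ have solutions and a common optimal value $V(\xi)$. Every solution of $P_0$ solves $P_1$ and has components in $\{0,\pm1\}$. The function $V$ is convex and lower semi-continuous, and
\begin{equation}\label{eq:norm}
c\|\xi\|\le V(\xi)\le C\|\xi\|,\qquad\xi\in R.
\end{equation}
If $\xi\in\partial R$, then $V(\xi)\ge T$. If moreover $m=1$, then $U(\xi)$ has one element.
\end{lemma}
\begin{IEEEproof}
Existence for $P_1$ and lower semi-continuity follow from weak-$*$ compactness, and convexity from the linearity of $\Gamma$. Let $u$ solve $P_1$, and let $B_i$ be the $i$th column of $B$. Apply (F1) on $\{u_i\neq0\}$ with $v=|u_i|$ and $f=(\operatorname{sgn}(u_i)e^{-At}B_i,1)$. This gives a solution of $P_1$ with components in $\{0,\pm1\}$. Admissible controls satisfy $\|u\|_1\le\|u\|_0$, with equality exactly for such values, so the statements on $P_0$ follow.

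The lower bound in \eqref{eq:norm} follows from $\|\Gamma u\|\le C\|u\|_1$. The upper bound follows from convexity, $V(0)=0$, $V\le mT$ and $0\in\operatorname{int}R$. Finally, let $p\neq0$ be an outer normal to $R$ at $\xi\in\partial R$. Some component $\varphi_{p,i}$ is a nonzero analytic function, and every $u\in U(\xi)$ has $u_i=\operatorname{sgn}\varphi_{p,i}$ almost everywhere.
\end{IEEEproof}

We call $\varphi\in\cF$ a \emph{certificate} for $u^*\in U(\xi)$ if $u^*=\dez(\varphi)$ almost everywhere.

\begin{lemma}\label{le:cert}
If $\varphi_p$ is a certificate for $u^*\in U(\xi)$, then for every $u$ with $\|u\|_\infty\le1$,
\begin{equation}\label{eq:cert}
\|u\|_1-\|u^*\|_1-p^{\mathrm T}(\Gamma u-\xi)\ge\sum_i\int_0^T\bigl||\varphi_{p,i}|-1\bigr|\,|u_i-u_i^*|\,dt .
\end{equation}
In particular $u^*$ solves $P_1$, and it is the only solution if $|\varphi_{p,i}|\neq1$ almost everywhere for all $i$. Conversely, if $p$ is a subgradient of $V$ at $\xi$, then $\varphi_p$ is a certificate for every solution of $P_1$.
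\end{lemma}
\begin{IEEEproof}
For $|v|\le1$ and $v^*=\dez(s)$, the three cases in the definition of $\dez$ give
\[
(|v|-sv)-(|v^*|-sv^*)\ge\bigl||s|-1\bigr|\,|v-v^*|.
\]
Integration yields \eqref{eq:cert}. If $p$ is a subgradient at $\xi$, then $\|u\|_1-p^{\mathrm T}\Gamma u\ge V(\xi)-p^{\mathrm T}\xi$ whenever $\|u\|_\infty\le1$. Each solution of $P_1$ attains equality, so it minimizes the integrand of the left side almost everywhere.
\end{IEEEproof}

\subsection{Uniform Growth of the Cost}
Deducing growth of the cost from the order of the zeros of a switching function is a known method in the perturbation theory of bang-bang controls~\cite{Fel,QV}. We need one constant for all initial states, including boundary states where no certificate need exist.

\begin{lemma}\label{le:sub}
Under Assumption~\ref{as}, there is $C_0$ such that, for all $p$, $i$ and $\eta>0$,
\[
\mu\bigl\{t\in[0,T]:\bigl||\varphi_{p,i}(t)|-1\bigr|\le\eta\bigr\}\le C_0\eta^{1/n}.
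\]
\end{lemma}
\begin{IEEEproof}
Give the solution space of $D\chi(-D)g=0$ the norm $|g|_*=\max_{j\le n}|g^{(j)}(0)|$. Let $|g|_*=1$. The equation has order $n+1$, so compactness gives $\gamma>0$, independent of $g$, with $\max_{j\le n}|g^{(j)}(t)|\ge2\gamma$ on $[0,T]$. These derivatives are uniformly Lipschitz. Hence $[0,T]$ splits into a fixed number of intervals, on each of which $|g^{(j)}|\ge\gamma$ for some $j\le n$. If $\eta<\gamma$, an interval with $j=0$ does not meet $\{|g|\le\eta\}$, and (F2) applies to the others. Thus $\mu\{|g|\le\eta\}\le C\eta^{1/n}$, and this is trivial for $\eta\ge\gamma$. By scaling, every nonzero solution satisfies
\[
\mu\{t\in[0,T]:|g(t)|\le\eta\}\le C(\eta/|g|_*)^{1/n}.
\]
Take $g=\varphi_{p,i}\pm1$. Since $\chi(-D)g=\pm\chi(0)\neq0$, we have $|g|_*\ge c$ independently of $p$.
\end{IEEEproof}

\begin{theorem}\label{th:growth}
Under Assumption~\ref{as}, the problems $P_0$ and $P_1$ have the same unique solution $u_\xi$ for each $\xi\in R$. There is $c>0$, independent of $\xi$, such that
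\begin{equation}\label{eq:growth}
\|u\|_1-V(\xi)\ge c\|u-u_\xi\|_1^{n+1},\qquad u\in U(\xi).
\end{equation}
If $p$ is a subgradient of $V$ at $\xi\in\operatorname{int}R$, then
\begin{equation}\label{eq:growth2}
\|u\|_1-V(\xi)-p^{\mathrm T}(\Gamma u-\xi)\ge c\|u-u_\xi\|_1^{n+1},\qquad \|u\|_\infty\le1.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\xi\in\operatorname{int}R$. A subgradient exists by (F3), and $P_1$ has a unique solution $u_\xi$ by Lemmas~\ref{le:cert} and~\ref{le:sub}. Put $z=\|u-u_\xi\|_1$. By Lemma~\ref{le:sub}, the right side of \eqref{eq:cert} is at least $\eta(z-2mC_0\eta^{1/n})$ for every $\eta\ge0$. The choice $\eta=(z/(4mC_0))^n$ gives \eqref{eq:growth2}, and hence \eqref{eq:growth}.

Now let $\xi\in\partial R$ and $0<s<1$. Then $s\xi\in\operatorname{int}R$, so
\[
s\|u\|_1-V(s\xi)\ge c\|su-u_{s\xi}\|_1^{n+1},\qquad u\in U(\xi).
\]
As $s\uparrow1$, we have $V(s\xi)\to V(\xi)$, by $V(s\xi)\le sV(\xi)$ and lower semi-continuity. If $u$ solves $P_1$, it follows that $u_{s\xi}\to u$ in $L^1$, so the solution is unique. For general $u\in U(\xi)$, the limit is \eqref{eq:growth}. Lemma~\ref{le:basic} gives the statement on $P_0$.
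\end{IEEEproof}

\section{Stability of the Closed Loop}\label{sec:stab}
Extend each plan by zero beyond $T$. Let $\tilde u_k(t)\triangleq u_k(t+t_{k+1}-t_k)$, $0\le t\le T$, be the unused part of the $k$th plan, and put
\[
V_k\triangleq V(x_k),\qquad w_k\triangleq L(t_{k+1})-L(t_k),\qquad z_k\triangleq\|u_{k+1}-\tilde u_k\|_1 .
\]
Thus $w_k$ measures what is executed and $z_k$ measures what is revised. We have
\begin{equation}\label{eq:tail}
\|\tilde u_k\|_1=V_k-w_k,\qquad \|x_{k+1}-\Gamma\tilde u_k\|\le C\int_{t_k}^{t_{k+1}}\|d\|\,dt,
\end{equation}
and, by \eqref{eq:norm} and $w_k\le V_k$,
\begin{equation}\label{eq:between}
\|x(t)\|\le C(V_k+\|d\|_\infty),\qquad t_k\le t\le t_{k+1}.
\end{equation}
If $d=0$ and $x(0)\in R$, then \eqref{eq:tail} shows that the loop is well defined and that $V_{k+1}\le V_k-w_k$. With \eqref{eq:norm} and \eqref{eq:between}, this recovers the Lyapunov stability proved in~\cite{INO}.

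\subsection{Nonsingular State Matrix}
Within one horizon, every part of a plan is either executed or revised.

\begin{lemma}\label{le:deadline}
Let $N\triangleq\lceil T/\delta\rceil$. If $x_k,\dots,x_{k+N}\in R$, then $V_k\le\sum_{j=k}^{k+N-1}(w_j+z_j)$.
\end{lemma}
\begin{IEEEproof}
For $k\le j\le k+N$, let $M_j$ be the $L^1$ norm of $u_j$ on $[0,\max\{t_k+T-t_j,0\}]$. This is the part of the $j$th plan scheduled before time $t_k+T$. Then $M_k=V_k$ and $M_{k+N}=0$. The triangle inequality gives $M_j\le w_j+z_j+M_{j+1}$, and we sum over $j$.
\end{IEEEproof}

We can now prove the main theorem. Its constants depend on $A,B,T,\delta$, and in 2) also on $\alpha$, but not on the sampling instants.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, the loop (S), \eqref{eq:mpc} has the following properties.
\begin{enumerate}
\item If $d=0$, then for every $x(0)\in R$ and $t>0$,
\[
\|x(t)\|\le C\min\{\|x(0)\|,\,t^{-1/n}\},\qquad L(t)\le V(x(0)).
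\]
\item For each $\alpha\in(0,T)$ there is $d_0>0$ such that, if $V(x(0))\le\alpha$ and $\|d\|_\infty\le d_0$, the loop is well defined and
\[
\|x(t)\|\le C\min\{\|x(0)\|,\,t^{-1/n}\}+C\|d\|_\infty^{1/(n+1)},\qquad
L(t)\le V(x(0))+C\int_0^t\|d\|\,ds.
\]
\item If $d=0$ and $A$ has no eigenvalue on the imaginary axis, then $\|x(t)\|\le Ce^{-ct}\|x(0)\|$ for every $x(0)\in R$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Apply \eqref{eq:growth} with $\xi=x_{k+1}$ and $u=\tilde u_k$. By \eqref{eq:tail},
\[
V_{k+1}\le V_k-w_k-cz_k^{n+1}.
\]
Summation gives the bound on $L$. Since $w_j\le mT$, we have $w_j\ge cw_j^{n+1}$. H\"older's inequality and Lemma~\ref{le:deadline} therefore give
\begin{equation}\label{eq:block}
\sum_{j=k}^{k+N-1}(w_j+cz_j^{n+1})\ge c_1V_k^{n+1}
\end{equation}
for some $c_1>0$. Hence $V_{k+N}\le V_k-c_1V_k^{n+1}$, and so $V_{k+N}^{-n}\ge V_k^{-n}+nc_1$ as long as the values are positive. Since $V_0\le mT$, we obtain $V_{jN}\le\min\{V_0,C(j+1)^{-1/n}\}$. The claim follows from the monotonicity of $V_k$, the bound $t_k\le kT$, \eqref{eq:norm} and \eqref{eq:between}.

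2) Fix $\alpha'\in(\alpha,T)$. By Lemma~\ref{le:basic}, $K=\{\xi\in R:V(\xi)\le\alpha'\}$ is a compact subset of $\operatorname{int}R$. Take a compact neighborhood $K'\subset\operatorname{int}R$ of $K$. If $x_k\in K$, then $\Gamma\tilde u_k\in K$, and so $x_{k+1}\in K'$ when $d_0$ is small. Now \eqref{eq:growth2}, (F3) and \eqref{eq:tail} give
\begin{equation}\label{eq:stepd}
V_{k+1}\le V_k-w_k-cz_k^{n+1}+C\int_{t_k}^{t_{k+1}}\|d\|\,dt.
\end{equation}
Write $\bar d=\|d\|_\infty$. By \eqref{eq:stepd} and \eqref{eq:block}, there is $C_1$ such that $V_k+C_1\bar d\le\alpha'$ implies
\[
V_{k+i}\le V_k+C_1\bar d\quad(0\le i\le N),\qquad V_{k+N}\le V_k-c_1V_k^{n+1}+C_1\bar d.
\]
Put $\bar v=(2C_1\bar d/c_1)^{1/(n+1)}$. Then $V_{k+N}\le V_k-\frac12c_1V_k^{n+1}$ if $V_k\ge\bar v$, and $V_{k+N}\le\bar v+C_1\bar d$ otherwise.

Choose $d_0$ so small that $\max\{\alpha,\bar v+C_1\bar d\}+C_1\bar d\le\alpha'$. Induction shows that every $x_k$ lies in $K$. The sequence $V_{jN}$ decays as in 1) until it falls below $\bar v$, and afterwards it never exceeds $\bar v+C_1\bar d$. With \eqref{eq:between}, this proves the bound on $x$. For $t_k\le t\le t_{k+1}$ we have $L(t)\le\sum_{j<k}w_j+V_k$, so summing \eqref{eq:stepd} proves the bound on $L$.

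3) The trajectory is bounded. Integrate its stable spectral part forward from $t_k$ and its unstable part backward from infinity. For $j\ge k$ this gives
\[
\|x_j\|\le Ce^{-c(t_j-t_k)}\|x_k\|+C\int_{t_k}^\infty e^{-c|t_j-s|}\|u(s)\|\,ds.
\]
The on-time after $t_k$ is at most $V_k$, and $t_{j+1}-t_j\ge\delta$. Hence $\Sigma_k\triangleq\sum_{j\ge k}V_j\le CV_k$. It follows that $\Sigma_{k+1}=\Sigma_k-V_k\le(1-1/C)\Sigma_k$, and \eqref{eq:norm}, \eqref{eq:between} finish the proof.
\end{IEEEproof}

\subsection{Singular State Matrix}
In this subsection $m=1$, $d=0$ and $t_k=k\delta$. Consider the translation-invariant space
\[
\cG\triangleq\{\varphi(\cdot+\delta)-\varphi:\varphi\in\cF\}.
\]
Since $\int_0^T(\varphi_p(t+\delta)-\varphi_p(t))u(t)\,dt=p^{\mathrm T}(e^{-A\delta}-I)\Gamma u$, the state $\Gamma u$ is fixed by $e^{A\delta}$ if and only if $u$ is orthogonal to $\cG$.

Let $\tau\in[0,\infty]$ be the supremum of the numbers $\ell\ge0$ for which some nonzero $g\in\cG$ is nonnegative on $[0,\ell]$. If $\cG=\{0\}$, put $\tau=0$.

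\begin{lemma}\label{le:alt}
There is a nonzero bounded function $v\ge0$ on $[0,\ell]$ orthogonal to $\cG$ if and only if $\ell>\tau$.
\end{lemma}
\begin{IEEEproof}
The case $\cG=\{0\}$ is trivial. If $\ell\le\tau$, compactness of the unit sphere of $\cG$ gives a nonzero $g\ge0$ on $[0,\ell]$. It is analytic, hence positive almost everywhere, so $v$ cannot exist. If $\ell>\tau$, the functionals $g\mapsto\int_0^\ell gv$ with bounded $v\ge0$ form a convex cone in $\cG^*$ that lies in no half-space. The cone is therefore all of $\cG^*$. Choose $v_1\ge0$ representing $g\mapsto-\int_0^\ell g$, and take $v=1+v_1$.
\end{IEEEproof}

\begin{theorem}\label{th:sing}
Let $A$ be singular, $m=1$, $d=0$ and $t_k=k\delta$.
\begin{enumerate}
\item If $T\le\delta+\tau$, the origin is stable and $x(t)\to0$ for every $x(0)\in R$, whichever sparse optimal controls are chosen.
\item If $T>\delta+\tau$, there are arbitrarily small $\xi\neq0$ with $e^{A\delta}\xi=\xi$ for which a sparse optimal control vanishes on $[0,\delta]$. If $x(0)=\xi$ and this control is always chosen, then $u\equiv0$ and $x_k=\xi$ for all $k$.
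\item We have $\tau<\infty$ if and only if $0$ is a simple eigenvalue of $A$ and there is no other real eigenvalue. In that case $\tau\le\sum_j\pi/\omega_j$, where $\sigma_j\pm\mathrm i\omega_j$, $\omega_j>0$, are the other eigenvalues, repeated according to multiplicity.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By controllability there is $q$ with $q^{\mathrm T}A=0$ and $\varphi_q\equiv1$. Every $u\in U(\xi)$ satisfies $\int_0^Tu=q^{\mathrm T}\xi$, so $V(\xi)\ge|q^{\mathrm T}\xi|$.

1) Stability was noted above. Suppose that $V_k\downarrow a>0$. By a diagonal argument there are $k_i\to\infty$ such that, for every $j\ge0$, $x_{k_i+j}\to y_j$ and $u_{k_i+j}\to v_j$ weakly-$*$. For a controllable single-input system, $V$ is continuous on $R$ \cite[Theorem~5]{IN3}. Hence $V(y_j)=a$, and $v_j$ solves $P_1$ for $y_j$. Since $w_k\to0$, we have $v_j=0$ on $[0,\delta]$ and $y_{j+1}=e^{A\delta}y_j$. Thus $v_j(\cdot+\delta)$ also solves $P_1$ for $y_{j+1}$, and $q^{\mathrm T}y_j$ does not depend on $j$.

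Suppose first that $a>|q^{\mathrm T}y_0|$. Then $P_1$ has a unique solution at each $y_j$. On $\partial R$ this is Lemma~\ref{le:basic}. In the interior a certificate exists, and it is not the constant $\pm1$, since that would give $a=|q^{\mathrm T}y_j|$. Analyticity and Lemma~\ref{le:cert} then give uniqueness. Consequently $v_{j+1}=v_j(\cdot+\delta)$ for all $j$. So $v_N=0$, contradicting $a>0$.

Hence $a=|q^{\mathrm T}y_0|$, and by symmetry we may take $a=q^{\mathrm T}y_0$. Then all $v_j\ge0$. Let $v$ be a weak-$*$ limit point of $\frac1k\sum_{j<k}v_j$. It is nonnegative, has integral $a$, and vanishes on $[0,\delta]$. The orbit $(y_j)$ is bounded, so $\Gamma v$ is fixed by $e^{A\delta}$, and $v$ is orthogonal to $\cG$. Lemma~\ref{le:alt} gives $T-\delta>\tau$, a contradiction.

2) Lemma~\ref{le:alt} gives a nonzero $v\ge0$ on $[\delta,T]$ orthogonal to $\cG$. Scale it to be as small as desired. By (F1), there is an indicator function $u$, supported in $[\delta,T]$, with $\Gamma u=\Gamma v$. The state $\xi=\Gamma u$ is fixed by $e^{A\delta}$, and $q^{\mathrm T}\xi>0$. The constant $1$ is a certificate for $u$, so $\|u\|_0=\|u\|_1=V(\xi)$.

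3) A real eigenvalue $\lambda\neq0$ gives $e^{-\lambda t}\in\cG$. A multiple zero eigenvalue gives $t\in\cF$, and so $1\in\cG$. In both cases $\tau=\infty$. Otherwise, $\cG$ involves only the nonreal modes, and we use the input-shaping construction of~\cite{SS}. The operator
\[
g\mapsto g+e^{\sigma_j\pi/\omega_j}g(\cdot+\pi/\omega_j)
\]
lowers the polynomial degree of the modes belonging to $\sigma_j\pm\mathrm i\omega_j$. The product of these operators annihilates $\cG$. So a nonzero positive measure on $[0,\sum_j\pi/\omega_j]$ annihilates $\cG$. Convolve it with the indicator of an arbitrarily short interval and apply Lemma~\ref{le:alt}.
\end{IEEEproof}

For instance, the loops for $1/s^2$ and $1/(s(s+1))$ converge for every horizon. For $1/(s(s^2+1))$ and $\delta\notin2\pi\mathbb Z$, we have $\cG=\operatorname{span}\{\cos t,\sin t\}$ and $\tau=\pi$. Convergence is then guaranteed exactly when $T\le\delta+\pi$.

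\section{Examples of Slow Convergence}\label{sec:ex}
We now show that the exponents in Theorem~\ref{th:main} have the correct order. All systems below satisfy Assumption~\ref{as}, so every plan is unique and tie-breaking plays no role.

The mechanism is as follows. Undamped modes offer three almost equally good moments to act. A very small component in damped modes makes the last two preferable, and the controller waits. That component is then renewed at every step, either by a disturbance or by a small pulse that is itself always postponed.

\subsection{A Region Where the Controller Waits}
We specify systems by their switching functions. Let $\cF$ be a finite-dimensional, translation-invariant space of analytic functions $\mathbb R\to\mathbb R^m$ that contains no nonzero constant. Let $J=[s_0,s_0+T]$. On the state space $\cF^*$, with any Euclidean norm, define
\[
\langle Ax,\varphi\rangle=-\langle x,\varphi'\rangle,\qquad \langle Bu,\varphi\rangle=-\varphi(s_0)^{\mathrm T}u .
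\]
After relabeling the horizon $[0,T]$ as $J$, we have
\begin{equation}\label{eq:real}
\langle e^{At}x,\varphi\rangle=\langle x,\varphi(\cdot-t)\rangle,\qquad\langle\Gamma u,\varphi\rangle=\int_J\varphi^{\mathrm T}u\,dt.
\end{equation}
This system is controllable, satisfies Assumption~\ref{as}, and has $\cF$ as its space of switching functions. We always take $s_0=-2\pi/5$ and $t_k=k\pi$. The executed part of a plan is thus its restriction to $J_{\rm ex}\triangleq[-2\pi/5,3\pi/5]$.

Fix an even integer $r\ge2$.

\begin{lemma}\label{le:psi}
There are integers $1=\omega_1<\dots<\omega_{r/2}$, all congruent to $1$ modulo $6$, and a linear combination $\psi$ of the functions $\cos\omega_it$, such that $|\psi|<1$ outside $\pi\mathbb Z$ and $\psi(t)=1-\kappa t^r+O(t^{r+1})$ with $\kappa>0$.
\end{lemma}
\begin{IEEEproof}
We construct by induction a combination $P$ of $\sin\omega_1t,\dots,\sin\omega_it$ that is positive on $(0,\pi)$ and has a zero of exact order $2i-1$ at $0$. Start with $P=\sin t$. Given $P$ and a large $\omega\equiv1\pmod6$, put
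\[
\hat P(t)=\omega\int_0^tP(s)\sin\omega(t-s)\,ds=\int_0^tP'(s)\bigl(1-\cos\omega(t-s)\bigr)\,ds .
\]
This solves $\hat P''+\omega^2\hat P=\omega^2P$ with zero initial data. So it is a combination of the previous sines and $\sin\omega t$, and its zero at $0$ has order $2i+1$. It is positive on a fixed interval $(0,t_*]$ on which $P'>0$. It also tends to $P$ uniformly on $[t_*,\pi/2]$ as $\omega\to\infty$. Since $\hat P(\pi-t)=\hat P(t)$, it is positive on $(0,\pi)$ for large $\omega$. At $i=r/2$, take $\psi(t)=\int_t^{\pi/2}P\big/\int_0^{\pi/2}P$, which decreases strictly from $1$ to $-1$ on $[0,\pi]$.
\end{IEEEproof}

Define two spaces of dimension $r$:
\[
\cH\triangleq\operatorname{span}\{\cos\omega_it,\ \sin\omega_it\},\qquad
\cS\triangleq\operatorname{span}\{2^{t/\pi}\cos\omega t,\ 2^{t/\pi}\sin\omega t:\ \omega=2,6,\dots,2(r-1)\}.
\]
For $h\in\cH$ and $g\in\cS$,
\begin{equation}\label{eq:sym}
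h(t+\pi)=-h(t),\qquad h(t+\tfrac\pi3)+h(t-\tfrac\pi3)=h(t),\qquad g(t+\pi)=2g(t).
\end{equation}
Each space is the solution space of a differential equation of order $r$. Hence they have bases $(h_l)$ and $(g_l)$, $0\le l<r$, with $h_l(t)=t^l+O(t^r)$ and $g_l(t)=t^l+O(t^r)$. In particular, $g_{r-1}(t)=2^{t/\pi}(\frac12\sin2t)^{r-1}$.

The \emph{base system} is the single-input system with $\cF=\cH\oplus\cS$ and horizon $J_0\triangleq[-2\pi/5,12\pi/5]$. For $\varepsilon>0$, the \emph{scaled coordinates} $Y,Z\in\mathbb R^r$ of its state $x$ are
\[
Y_l\triangleq\varepsilon^{-l-1}\langle x,h_l\rangle,\qquad Z_l\triangleq\varepsilon^{-l-1}\langle x,g_l\rangle,\qquad0\le l<r.
\]

\begin{lemma}\label{le:wait}
There are constants $b,c_0,\varepsilon_0>0$ and $\sigma\in(0,\pi/6)$, a point $(Y^*,Z^*)$ with $Y_0^*>0$ and $Z^*=(0,\dots,0,-b)$, and a neighborhood $\mathcal N$ of this point, with the following property. Put $W_j=[j\pi-\sigma,j\pi+\sigma]$ for $j=0,1,2$. If $0<\varepsilon<\varepsilon_0$ and $x$ has scaled coordinates in $\mathcal N$, then there is $\varphi^0\in\cH\oplus\cS$ such that:
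\begin{enumerate}
\item $\varphi^0=\psi+O(\varepsilon)$, and $|\varphi^0|<1$ on $J_0\setminus\bigcup_jW_j$;
\item on $W_j$ we have $0<(-1)^j\varphi^0=1-\kappa_j\Pi_j$ with a function $\kappa_j\ge c_0$, where $\Pi_0(t)=t^r+\varepsilon^r$ and, for $j=1,2$, $\Pi_j$ is a monic polynomial of degree $r$ with $r$ simple real roots within $O(\varepsilon)$ of $j\pi$;
\item $\rho\triangleq\dez(\varphi^0)$ belongs to $U(x)$.
\end{enumerate}
The estimates are uniform in $x$. In particular, $\rho$ is the optimal control for $x$, and it vanishes on $J_{\rm ex}$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the reference pulses.} Consider the integers $0\le i\le r-1$. Let the measure $\nu_1$ have mass $2\binom{r-1}{i}$ at each odd $i$, and let $\nu_2$ have mass $\binom{r-1}{i}$ at each even $i$. By the finite-difference identity, $-2\nu_1+4\nu_2$ annihilates $s^l$ for $l<r-1$ and gives $-4(r-1)!$ on $s^{r-1}$.

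For small $\eta>0$ there is a union $E_j^*$ of $r/2$ disjoint intervals, shrinking to the atoms of $\nu_j$ as $\eta\to0$, with
\[
\int_{E_j^*}s^l\,ds=\eta\int s^l\,d\nu_j,\qquad0\le l<r,\quad j=1,2.
\]
Indeed, for intervals with centers $s_i$ and lengths $\eta m_i$, the left side divided by $\eta$ is a polynomial of the form $\sum_im_is_i^l+O(\eta^2)$. At $\eta=0$ its Jacobian in $(m_i,s_i)$ is a confluent Vandermonde matrix, up to nonzero column factors. So the implicit function theorem applies.

Let $Q_j$ be the monic polynomial whose roots are the $r$ endpoints of $E_j^*$. As $\eta\to0$, $Q_1$ and $Q_2$ tend to the squares of two monic real polynomials without a common root. We can therefore fix $\eta$ so that
\begin{equation}\label{eq:pos}
\tfrac12\bigl(Q_1(s)+Q_2(s)\bigr)\ge c(1+s^r),\qquad s\in\mathbb R.
\end{equation}

\emph{Step 2: the control.} Let $E_j$ be a union of intervals with endpoints near those of $E_j^*$. Let $\rho=(-1)^j$ on $j\pi+\varepsilon E_j$ for $j=1,2$, and $\rho=0$ elsewhere. By \eqref{eq:sym}, the state $\Gamma\rho$ has scaled coordinates
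\[
Y_l=\Bigl(\int_{E_1}+\int_{E_2}\Bigr)\varepsilon^{-l}h_l(\varepsilon s)\,ds,\qquad
Z_l=\Bigl(-2\int_{E_1}+4\int_{E_2}\Bigr)\varepsilon^{-l}g_l(\varepsilon s)\,ds.
\]
Both integrands extend analytically to $\varepsilon=0$, where they equal $s^l$. Let $(Y^*,Z^*)$ be the value at $\varepsilon=0$ and $E_j=E_j^*$. It has the stated form, with $b=4\eta(r-1)!$. At $\varepsilon=0$, the pair $(Y,Z)$ is an invertible linear function of the first $r$ moments of $E_1$ and of $E_2$. The Jacobian of these moments in the endpoints consists of two Vandermonde blocks, up to column signs. By the implicit function theorem, every $(Y,Z)$ in a fixed neighborhood $\mathcal N$ is attained for all small $\varepsilon$, with endpoints depending continuously on $(\varepsilon,Y,Z)$.

\emph{Step 3: the certificate.} Put $\varphi^0=\psi+\kappa\sum_{l<r}\varepsilon^{r-l}(a_lh_l+\tilde a_lg_l)$. The function
\[
\bigl((-1)^j\varphi^0(j\pi+\varepsilon s)-1\bigr)\big/(\kappa\varepsilon^r)
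\]
extends analytically to $\varepsilon=0$, where it equals
\[
F_j(s)\triangleq-s^r+\sum_{l<r}\bigl(a_l+(-2)^j\tilde a_l\bigr)s^l .
\]
Require this function to vanish at the endpoints of $E_j$ for $j=1,2$. These are $2r$ linear equations for $(a,\tilde a)$. They are nonsingular at $\varepsilon=0$, so they have a continuous solution nearby. At the reference point $F_1=-Q_1$ and $F_2=-Q_2$. Moreover $F_0=\frac12(F_1+F_2)$ identically. After shrinking $\mathcal N$ and $\varepsilon_0$, \eqref{eq:pos} therefore gives $F_0(s)\le-c(1+s^r)$. Since
\[
\varphi^0(t)-1=\kappa\varepsilon^rF_0(t/\varepsilon)+O\bigl((|t|+\varepsilon)t^r\bigr),
\]
property 2) holds for $j=0$ when $\sigma$ and $\varepsilon_0$ are small.

For $j=1,2$, we may also arrange that $(-1)^j\varphi^0>0$ and $(-1)^jD^r\varphi^0\le-\kappa r!/2$ on $W_j$. Then 2) follows from (F4), where the roots of $\Pi_j$ are the endpoints of $j\pi+\varepsilon E_j$. Property 1) follows from Lemma~\ref{le:psi} after reducing $\varepsilon_0$. Finally, $\Pi_j<0$ exactly in the interior of $j\pi+\varepsilon E_j$. Hence $\dez(\varphi^0)=\rho$, which is 3).
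\end{IEEEproof}

\subsection{Lower Bounds}
\begin{theorem}\label{th:slow}
For each even $r\ge2$ there are controllable systems satisfying Assumption~\ref{as} for which the loop with $t_k=k\pi$ behaves as follows.
\begin{enumerate}
\item For a system with $m=1$, $n=2r$ and $T=14\pi/5$, there are arbitrarily small initial states and disturbances $d\neq0$ such that $u\equiv0$ and $\|x_k\|\ge c\|d\|_\infty^{1/r}$ for all $k$.
\item For a system with $m=2$, $n=3r$, $T=14\pi/5$ and $d=0$, and for every sufficiently large $t$, there is an initial state in $R$ such that
\begin{equation}\label{eq:slow}
u(s)=0\quad\text{and}\quad ct^{-1/(r-1)}\le\|x(s)\|\le Ct^{-1/(r-1)},\qquad0\le s\le t.
\end{equation}
\item The conclusion of 2) also holds for a system with $m=1$, $T=29\pi/5$ and $d=0$, whose order depends on $r$.
\end{enumerate}
The constants $c,C$ depend only on the system.
\end{theorem}
\begin{IEEEproof}
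We use throughout that $u_{-\xi}=-u_\xi$.

\emph{Proof of 1).} In the base system, let $\xi$ have scaled coordinates $(Y^*,Z^*)$, so that $c\varepsilon\le\|\xi\|\le C\varepsilon$. By \eqref{eq:real} and \eqref{eq:sym}, $e^{A\pi}\xi$ has coordinates $(-Y^*,Z^*/2)$. Only the last entry of $Z^*$ is nonzero, so $0\neq e^{A\pi}\xi+\xi=O(\varepsilon^r)$. Take $x(0)=\xi$ and
\[
d(t)=-\pi^{-1}e^{A(t-\pi)}(e^{A\pi}\xi+\xi)\quad(0\le t<\pi),\qquad d(t+\pi)=-d(t).
\]
By Lemma~\ref{le:wait}, $u\equiv0$ and $x_k=(-1)^k\xi$, while $\|d\|_\infty\le C\varepsilon^r$.

\emph{Reduction for 2) and 3).} For $y\in\cH^*$, put $Y_l(y)=\varepsilon^{-l-1}\langle y,h_l\rangle$. For small $\varepsilon$ we shall construct states $X(y)$ with two properties, valid when $Y(y)$ lies in a fixed small ball centered at $Y^*$.
\begin{itemize}
\item[(A)] $X(y)\in R$, its optimal control vanishes on $J_{\rm ex}$, and $c\varepsilon\le\|X(y)\|\le C\varepsilon$.
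\item[(B)] $e^{A\pi}X(y)=-X(y')$, where $\langle y',h\rangle=\langle y,h\rangle-C_2\int_{-\theta/2}^{\theta/2}h\,dt$. Here $C_2$ is a constant and $\theta$ is a constant multiple of $\varepsilon^r$.
\end{itemize}
In (B), $Y_l(y')-Y_l(y)=O((\theta/\varepsilon)^{l+1})=O(\varepsilon^{r-1})$. Start at $X(y)$ with $Y(y)=Y^*$. Then the controller stays off, and the state keeps size comparable to $\varepsilon$, for at least $c\varepsilon^{1-r}$ steps. Taking $\varepsilon$ to be a small multiple of $t^{-1/(r-1)}$ gives \eqref{eq:slow}. In both constructions the norm bounds in (A) are immediate from $Y^*_0>0$ and $\theta=O(\varepsilon^r)$.

\emph{Proof of 2).} Let $\gamma>0$ be small, put $\Lambda g=g^{(r-1)}/(r-1)!$, and take $J=J_0$ and
\[
\cF=\bigl\{\varphi=(h+g,\ \zeta+\gamma th+\Lambda g):\ h,\zeta\in\cH,\ g\in\cS\bigr\}.
\]
This space is translation invariant, has dimension $3r$, and contains no nonzero constant. Let $v$ be the indicator of the interval of length $\theta=b\varepsilon^r/4$ centered at $2\pi$. Define
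\[
\langle X(y),\varphi\rangle=\langle y,h\rangle+\int(\zeta+\gamma th)v\,dt.
\]
The translate $\varphi(\cdot-\pi)$ corresponds to $(-h,\,-\zeta+\gamma\pi h,\,g/2)$ in place of $(h,\zeta,g)$. This gives (B) with $C_2=\gamma\pi$.

A control $(\rho,v)$ satisfies $\Gamma(\rho,v)=X(y)$ exactly when
\[
\int(h+g)\rho\,dt=\langle y,h\rangle-\int(\Lambda g)v\,dt\qquad\text{for all }h\in\cH,\ g\in\cS.
\]
Now $(\Lambda g_l)(2\pi)$ equals $4$ for $l=r-1$ and $0$ otherwise. So the right side is a state of the base system with scaled coordinates $(Y(y),Z^*+O(\varepsilon))$. Lemma~\ref{le:wait} supplies $\rho$ and its certificate $\varphi^0=h+g$, with $h=\psi+O(\varepsilon)$ and $g=O(\varepsilon)$.

It remains to choose $\zeta$ so that the second component $\varphi_2$ satisfies $\dez(\varphi_2)=v$. Take $\zeta=a\cos t+\tilde a\sin t-2\pi\gamma h$, with $a,\tilde a$ determined by $\varphi_2(2\pi\pm\theta/2)=1$. The mean and the difference quotient of these two equations show that $(a,\tilde a)\to(1,-\gamma)$ as $\varepsilon\to0$. Hence $\varphi_2$ converges in $C^2(J_0)$, uniformly in $y$, to
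\[
f(t)=\cos t-\gamma\sin t+\gamma(t-2\pi)\psi(t).
\]
We have $f(2\pi)=1$, $f'(2\pi)=0$ and $f''(2\pi)=-1$. For small $\gamma$, $|f|$ is strictly concave on a fixed neighborhood of each $j\pi$, $j=0,1,2$, with maximum $1-(2-j)\pi\gamma+O(\gamma^2)$. It is less than $1$ on the rest of $J_0$. Fix $\gamma$ so that $|f|<1$ on $J_0\setminus\{2\pi\}$. Then $\dez(\varphi_2)=v$ for small $\varepsilon$. By Lemma~\ref{le:cert}, $(\rho,v)$ is optimal, and (A) follows.

\emph{Proof of 3).} We place the two kinds of pulses at different times in one input. For odd $M\ge3\omega_{r/2}$, let
\[
\cP_M\triangleq\operatorname{span}\{\cos(it/3),\ \sin(it/3):\ i=1,3,\dots,M\}\supset\cH.
\]
Its elements satisfy $\zeta(t+3\pi)=-\zeta(t)$. A nonzero element is $e^{-\mathrm iMt/3}$ times a polynomial of degree at most $M$ in $e^{2\mathrm it/3}$, so it has at most $M$ zeros modulo $3\pi$, counted with multiplicity. Since $\dim\cP_M=M+1$, any Hermite interpolation problem with at most $M+1$ conditions, at points distinct modulo $3\pi$, is solvable in $\cP_M$.

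With $M$ to be fixed below, take $J=[-2\pi/5,27\pi/5]$ and
\[
\cF=\bigl\{\varphi=\zeta-\tfrac2{3\pi}th+\tfrac29g:\ \zeta\in\cP_M,\ h\in\cH,\ g\in\cS\bigr\}.
\]
This space is translation invariant and contains no nonzero constant. The interval $J$ consists of $J_0$, $J_0+3\pi$ and the gap between them. By \eqref{eq:sym},
\begin{equation}\label{eq:pair}
\varphi(t)+\varphi(t+3\pi)=2\bigl(h(t)+g(t)\bigr).
\end{equation}

\emph{The states.} Put $G=g_{r-1}(\pi/3)+g_{r-1}(-\pi/3)$, which is positive by the formula for $g_{r-1}$. Let $\theta=3b\varepsilon^r/(8G)$. Let $v=(-1)^j$ on the intervals of length $\theta$ centered at $s_j^\pm=(3+j)\pi\pm\pi/3$ for $j=0,1,2$, and $v=0$ elsewhere. Define
\[
\langle X(y),\varphi\rangle=2\langle y,h\rangle+\int\bigl(\zeta-\tfrac2{3\pi}th\bigr)v\,dt.
\]
The function $v(\cdot+\pi)+v$ consists of positive pulses at $2\pi\pm\pi/3$ and $5\pi\pm\pi/3$. By \eqref{eq:pair} and \eqref{eq:sym}, its integral against $\zeta-\frac2{3\pi}th$ equals $2\int_{-\theta/2}^{\theta/2}h\,dt$. This proves (B) with $C_2=1$.

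For $\rho$ supported in $J_0$, consider $u=\rho+\rho(\cdot-3\pi)+v$. By \eqref{eq:pair}, $\Gamma u=X(y)$ exactly when
\[
\int(h+g)\rho\,dt=\langle y,h\rangle-\frac19\int gv\,dt\qquad\text{for all }h\in\cH,\ g\in\cS.
\]
Here $\int g_lv\,dt=24\theta\,(g_l(\pi/3)+g_l(-\pi/3))+O(\theta^2)$. So the right side again has scaled coordinates $(Y(y),Z^*+O(\varepsilon))$. Take $\rho$ and $\varphi^0=h+g$ from Lemma~\ref{le:wait}. The three terms of $u$ have disjoint supports, so $u\in U(X(y))$, and $u=0$ on $J_{\rm ex}$. It remains to find a certificate for $u$.

\emph{A smooth model of the certificate.} By \eqref{eq:sym} and the evenness of $\psi$, we have $\psi(j\pi\pm\pi/3)=(-1)^j/2$. Choose a smooth $\beta:J_0\to[0,1]$ that equals $1$ only at these six points, with $\beta''<0$ there. Let its support be so close to them that it avoids the $W_j$, the zeros of $\psi$ and the ends of $J_0$. For $t\in J_0$, put
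\[
f(t)=\psi(t)-\beta(t)\bigl(\operatorname{sgn}\psi(t)-\psi(t)\bigr),\qquad
f(t+3\pi)=\psi(t)+\beta(t)\bigl(\operatorname{sgn}\psi(t)-\psi(t)\bigr).
\]
On the gap, let $f$ be $\psi$ times a smooth function that decreases from $1$ to $-1$ and is constant near both ends. Then $f$ is smooth on $J$. It satisfies $|f|<1$, except at $0,\pi,\dots,5\pi$ and at the points $s_j^\pm$. At $s_j^\pm$, the function $(-1)^jf$ has a nondegenerate maximum equal to $1$. Since $f(t)+f(t+3\pi)=2\psi(t)$ on $J_0$, the function $\hat\zeta=f+\frac2{3\pi}t\psi$ extends smoothly to $\mathbb R$ with $\hat\zeta(t+3\pi)=-\hat\zeta(t)$.

The Fourier sums of $\hat\zeta$ converge in $C^r$. Correct them by Hermite interpolation in one fixed space $\cP_{M_0}$; the corrections tend to zero. For large $M$ this yields $\zeta_*\in\cP_M$, arbitrarily $C^r$-close to $\hat\zeta$, with the same derivatives of orders $0,\dots,r$ at the nine points $j\pi$ and $j\pi\pm\pi/3$, $j=0,1,2$. The closeness needed below depends only on $f$, $\sigma$ and $c_0$, and we fix $M$ accordingly.

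\emph{The exact certificate.} Put $\varphi=\zeta_*+\zeta_\varepsilon-\frac2{3\pi}th+\frac29g$ and $\Delta=\varphi-\varphi^0$. Choose $\zeta_\varepsilon\in\cP_M$ so that
\begin{itemize}
\item $\Delta$ vanishes at the roots of $\Pi_1$ and $\Pi_2$, and has a zero of multiplicity at least $r$ at $0$;
\item $\varphi=(-1)^j$ at both ends of the pulses of $v$ centered at $s_j^\pm$.
\end{itemize}
Write each of these nine clusters of conditions in divided differences. As $\varepsilon\to0$, they converge uniformly in $y$ to independent Hermite conditions on $\zeta_\varepsilon$, which $\zeta_\varepsilon=0$ satisfies. Hence there are solutions with $\zeta_\varepsilon\to0$. For small $\varepsilon$, then, $\varphi$ is $C^r$-close to $f$ on $J$.

By \eqref{eq:pair}, $\varphi=\varphi^0+\Delta$ and $\varphi(\cdot+3\pi)=\varphi^0-\Delta$. On $W_j$ we have $f=\psi$, so $\Delta$ is small in $C^r$, and (F4) gives $|\Delta|\le\frac12c_0|\Pi_j|$. By Lemma~\ref{le:wait}, both functions $(-1)^j(\varphi^0\pm\Delta)-1$ have the sign of $-\Pi_j$ there, and $(-1)^j(\varphi^0\pm\Delta)>-1$. Thus $\dez(\varphi)=u$ on $W_j$ and on $W_j+3\pi$. On a fixed neighborhood of $s_j^\pm$, the function $(-1)^j\varphi$ is positive and strictly concave, so it exceeds $1$ exactly inside the pulse. On the rest of $J$, $|f|$ is bounded away from $1$, so $|\varphi|<1$. Therefore $\varphi$ is a certificate for $u$, and (A) follows.
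\end{IEEEproof}

Consequently, in Theorem~\ref{th:main} the exponent $1/n$ cannot be replaced by a number above $3/(n-3)$ for $n=6,12,\dots$. Likewise, $1/(n+1)$ cannot be replaced by a number above $2/n$ for $n=4,8,\dots$. Both limitations persist in every neighborhood of the origin. The smallest example in 1) has eigenvalues $\pm\mathrm i$ and $-(\log2)/\pi\pm2\mathrm i$. There, a disturbance of order $\varepsilon^2$ sustains an oscillation of order $\varepsilon$ while the actuator never turns on.

\section{Conclusion}\label{sec:con}
For controllable linear systems with a nonsingular state matrix, and sampling intervals in $[\delta,T]$, model predictive sparse optimal control drives every state of the reachable set to the origin. It never uses more on-time than its first plan, and it tolerates small disturbances near the origin. The best decay and gain exponents valid for all such systems of order at most $n$ are of order $1/n$. For a single input, a singular state matrix and periodic sampling, convergence for every choice of plans is equivalent to $T\le\delta+\tau$.

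The decay bounds in Theorem~\ref{th:slow} concern the worst initial state for each time; we have not shown that one fixed trajectory decays this slowly. The exact constants in the exponents, the limit $\delta\to0$, and a criterion for several inputs with a singular state matrix also remain open.

\begin{thebibliography}{99}
\bibitem{NQN} M. Nagahara, D. E. Quevedo, and D. Ne\v si\'c, ``Maximum hands-off control: a paradigm of control effort minimization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{IN1} T. Ikeda and M. Nagahara, ``Continuity of the value function in sparse optimal control,'' arXiv:1412.5707, 2014.
\bibitem{IN2} T. Ikeda and M. Nagahara, ``Value function in maximum hands-off control,'' arXiv:1412.7840, 2014.
\bibitem{IN3} T. Ikeda and M. Nagahara, ``Maximum hands-off control without normality assumption,'' arXiv:1511.05757, 2015.
\bibitem{INO} T. Ikeda, M. Nagahara, and S. Ono, ``Discrete-valued control by sum-of-absolute-values optimization,'' arXiv:1509.07968, 2015.
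\bibitem{NOQ} M. Nagahara, J. {\O}stergaard, and D. E. Quevedo, ``Discrete-time hands-off control by sparse optimization,'' \emph{EURASIP J. Adv. Signal Process.}, 2016.
\bibitem{OIN} Y. Oishi, T. Iwata, and M. Nagahara, ``Infinite-horizon sparse optimal control: solution through a finite-horizon subproblem and its receding-horizon implementation,'' arXiv:2608.17464, 2026.
\bibitem{Kle} D. L. Kleinman, ``An easy way to stabilize a linear constant system,'' \emph{IEEE Trans. Autom. Control}, vol.~15, 1970.
\bibitem{KP} W. H. Kwon and A. E. Pearson, ``A modified quadratic cost problem and feedback stabilization of a linear system,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.
\bibitem{AAR} D. Angeli, R. Amrit, and J. B. Rawlings, ``On average performance and stability of economic model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
\bibitem{AWW} A. Arastou, Y. Wang, and E. Weyer, ``Analysis of stability and performance of economic model predictive control with state-independent costs,'' arXiv:2604.24054, 2026.
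\bibitem{HL} H. Hermes and J. P. LaSalle, \emph{Functional Analysis and Time Optimal Control}. Academic Press, 1969.
\bibitem{CCW} A. Carbery, M. Christ, and J. Wright, ``Multidimensional van der Corput and sublevel set estimates,'' \emph{J. Amer. Math. Soc.}, vol.~12, 1999.
\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Fel} U. Felgenhauer, ``On stability of bang-bang type controls,'' \emph{SIAM J. Control Optim.}, vol.~41, 2003.
\bibitem{QV} M. Quincampoix and V. M. Veliov, ``Metric regularity and stability of optimal control problems for linear systems,'' \emph{SIAM J. Control Optim.}, vol.~51, 2013.
\bibitem{SS} N. C. Singer and W. P. Seering, ``Preshaping command inputs to reduce system vibration,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~112, 1990.
\end{thebibliography}
\end{document}
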